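# Safe load factors for transit networks with strict capacity constraints: a sharp threshold for the existence of a steady state

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-based assignment models regard a flow as sustainable when every line segment carries less than its capacity. We test this premise on the underlying queueing process, with Poisson passengers, Poisson dispatches of finite buses, constant running times and priority for riders already on board. For fixed routes with at most $k\ge1$ transfers, the exact safe load factor turns out to be

$$\rho_k=\frac{\ln(1+1/k)}{1+\ln(1+1/k)},$$

which is about $0.409$ for one transfer. Every network loaded below $\rho_k$ is stable, whatever the boarding order. For each $\rho>\rho_k$ we construct a (very large) network of identical lines, with load factors at most $\rho$, in which all passengers follow their only optimal strategy and the number of passengers present tends to infinity almost surely. Consequently no function of the total arc flows can decide stability. The stability theorem extends to common lines if a demand is charged in full to each of its attractive lines. The loads predicted by the equilibrium model cannot replace this charge: with $m\ge 2$ common lines and no transfers, divergence can occur under any load bound above $1/m$.

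*Keywords:* Transit assignment; Capacity constraints; Effective frequencies; Queueing networks; Stability

## 1. Introduction

A static transit assignment is meant to describe the long-run averages of a system of queues. Its waiting times have this meaning only if the system settles into a steady state. Capacitated models take for granted that it does so whenever the flow on each line segment is below the frequency of the line times the size of its vehicles. This paper determines how far that assumption can be trusted.

Route choice among common lines goes back to Chriqui and Robillard (1975), and was carried over to networks by Nguyen and Pallottino (1988) and Spiess and Florian (1989). Queueing at crowded stops entered the theory through Gendreau (1984) and De Cea and Fernández (1993); see also Bouzaïene-Ayari et al. (2001). Cominetti and Correa (2001) based an equilibrium model on *effective frequencies* that vanish at saturation. Cepeda et al. (2006) characterized its equilibria by a gap function and computed them on city networks, and Codina (2013) recast the model as a variational inequality. Hard capacities with boarding priority have also been studied in deterministic schedule-based settings (Harks et al., 2024; Feng et al., 2026).

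The computations of Cepeda et al. (2006) use the effective frequency

$$f_a(v)=\mu\left[1-\left(\frac{v_a}{\mu c-v_{a'}+v_a}\right)^{\beta}\right]\quad\text{if }v_{a'}<\mu c,\qquad f_a(v)=0\quad\text{otherwise}. \tag{1}$$

Here $\mu$ is the nominal frequency, $c$ the size of a bus, $v_a$ the boarding flow and $v_{a'}$ the flow on board after the stop. Waiting times are thus finite exactly when the *load factor* $v_{a'}/\mu c$ is below one. Citing Cepeda (2002), those authors warn that real congestion cascades from upstream stops and from other lines. They leave this interaction unanalyzed, and it is our subject.

For a single line, stochastic models with stability conditions were developed by Grippa et al. (2018) and Mo et al. (2023). Outside transit, it is well known that queueing networks can be unstable with all loads below one (Lu and Kumar, 1991; Rybko and Stolyar, 1992; Bramson, 1994). In packet networks this can happen at arbitrarily small loads (Borodin et al., 2001; Bhattacharjee et al., 2005). The closest positive results are those of Charny and Le Boudec (2000) and Lotker et al. (2004), which give stability below a load of about $1/h$ when routes have at most $h$ links. These results do not settle the transit question. A passenger queues only a few times but may ride through any number of segments, and the priority rule is imposed by the vehicles. We know of no earlier load threshold for this setting.

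Our main result, Corollary 3.1 together with Theorem 4.1, is that the threshold for fixed routes is the following, however many lines and stops there are.

| Transfers allowed | 0 | 1 | 2 | 3 | $k$ |
|---|---|---|---|---|---|
| Safe load factor $\rho_k$ | 1 | 0.409… | 0.288… | 0.223… | $\dfrac{\ln(1+1/k)}{1+\ln(1+1/k)}$ |

Several techniques are borrowed. The first-violation argument follows the time-stopping method of Cruz (1991). Tracing busy periods backwards along a tandem, with the nearest destination served first in the worst case, appears in Bouillard et al. (2010). Chaining gadgets of gain above one is standard in adversarial queueing (Lotker et al., 2004; Bhattacharjee et al., 2005), and fluid limits are used as in Rybko and Stolyar (1992), Dai (1995) and Meyn (1995). What is new is the exact gain of the cascade along a line, and a network that approaches this gain under stationary demand, with no adversary to time the bursts.

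Section 2 bounds the cascade on one line, and Section 3 derives stability of networks from that bound. Section 4 constructs the unstable networks. The passage from fluid to stochastic instability is in the appendix.

## 2. The congested transit line revisited

Consider a line with segments $1,\dots,n$, where segment $i$ leaves stop $i$, and choose the unit of flow so that its capacity is 1. A *leg* $j$ is a run of consecutive segments, used by a demand of rate $\lambda_j$. Let $U_i$ be the set of legs containing segment $i$, and write $\lambda(S)=\sum_{j\in S}\lambda_j$. We assume $\lambda(U_i)\le\rho<1$ for all $i$.

Buses are labelled by their dispatch time $u$. Let $Z_j(u)$ be the *backlog* of leg $j$: the passengers who are already in the network and will take this leg on a bus dispatched after $u$. Put $Z(S,u)=\sum_{j\in S}Z_j(u)$. Let $J_i(u)$ be the time for which buses have been leaving stop $i$ full. If passengers lose at most a time $\theta$ before they reach the line, one expects

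$$Z_j(u)\le\lambda_j\,(\theta+J_i(u))+E\qquad\text{if leg }j\text{ starts at stop }i, \tag{2}$$

$$Z(U_i,u)\le Z(U_i,u-J_i(u))-(1-\rho)J_i(u)+E, \tag{3}$$

where $E$ accounts for random fluctuations. Both inequalities will be verified in Section 3. The next theorem takes them as hypotheses. Define

$$\Gamma(\rho)=e^{\rho/(1-\rho)}-1 .$$

**Theorem 2.1.** *Let $\theta,E,\Lambda\ge0$, and let $Z_j,J_i$ be non-negative functions on $\mathbb R$. Suppose that for all $i\le n$ and $u\in[u^*-n\Lambda,u^*]$ we have (2), (3), $J_i(u)\le\Lambda$ and $J_i(u-J_i(u))=0$. Then*

$$J_n(u^*)\le\Gamma(\rho)\,\theta+O(E),$$

*where the implied constant depends only on $n$, $\rho$ and the number of legs.*

A delay $\theta$ imported from other lines therefore blocks a stop for at most about $\Gamma(\rho)\theta$, however many upstream stops take part in the cascade.

**Proof.** For $0\le x\le\rho$ let

$$\Phi(x)=(1-\rho)\left[e^{\rho/(1-\rho)}-e^{(\rho-x)/(1-\rho)}\right].$$

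This function is concave, with $\Phi(0)=0$, $\Phi'\ge1$, $\Phi(\rho)=(1-\rho)\Gamma(\rho)$ and

$$(1-\rho)\,(\Phi'(x)-1)=\Phi(\rho)-\Phi(x). \tag{4}$$

Starting from $U_0=\emptyset$, we prove by induction on $i$ that

$$Z(S,u)\le\theta\,\Phi(\lambda(S))+O(E)\qquad\text{for all }S\subseteq U_i,\ u\in I_i:=[u^*-(n-i)\Lambda,\,u^*]. \tag{5}$$

Take $S\subseteq U_i$, and put $x=\lambda(S)$ and $x'=\lambda(S\cap U_{i-1})$. The legs of $S\setminus U_{i-1}$ start at stop $i$. Hence for $w\in I_{i-1}$ the induction hypothesis and (2) give

$$Z(S,w)\le\theta\Phi(x')+(x-x')(\theta+J_i(w))+O(E).$$

By concavity of $\Phi$,

$$\theta+J_i(w)\le\theta\Phi'(x)\quad\Longrightarrow\quad Z(S,w)\le\theta\Phi(x)+O(E). \tag{6}$$

Now let $u\in I_i$. The point $w=u-J_i(u)$ lies in $I_{i-1}$ and has $J_i(w)=0$, so (6) applies there to the set $U_i$. With (3) this yields

$$Z(U_i,u)\le\theta\Phi(\rho)-(1-\rho)J_i(u)+O(E). \tag{7}$$

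If $\theta+J_i(u)\le\theta\Phi'(x)$, then (5) follows from (6). Otherwise (4) gives $(1-\rho)J_i(u)\ge\theta[\Phi(\rho)-\Phi(x)]$, and (5) follows from (7) because $Z(S,u)\le Z(U_i,u)$. This completes the induction. The theorem follows from (7) with $i=n$ and $u=u^*$, since the left side is non-negative. $\square$

## 3. The network queueing model

There are finitely many lines. Line $l$ dispatches buses with $c_l$ places at the points of a Poisson process on $\mathbb R$ of rate $\mu_l$. Its $i$th segment is written $(l,i)$. Running and walking times are positive constants.

There are finitely many passenger classes. Class $r$ enters at its origin stop as a Poisson process of rate $\lambda_r$, starting at time 0, when no passengers are present. All the Poisson processes are independent. Each class has a fixed acyclic *strategy*. At every stop where the class waits, the strategy lists its attractive legs, at most one per line. After a leg, the passenger either finishes the trip or walks to a prescribed stop. A sequence of legs allowed by a strategy is an *itinerary*, and a strategy with only one itinerary is a *route*.

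When a bus reaches a stop, riders whose leg ends there alight. Waiting passengers for whom the line is attractive then board, until the bus is full or none of them is left. The order of boarding is arbitrary.

### 3.1. The notion of stability

Let $X(t)$ be the number of passengers in the network at time $t$.

**Definition 3.1.** The network is *stable* if there is $K>0$ such that $\mathbb P(X(t)>x)\le Ke^{-x/K}$ for all $t,x\ge0$. It is *divergent* if $X(t)\to\infty$ almost surely and $\liminf_{t\to\infty}X(t)/t>0$ with positive probability.

A divergent network has no steady state. A stable network has one under first-come-first-served or random boarding. Indeed, the process then regenerates when it holds neither passengers nor buses. From any state with at most $x$ passengers, this empty state is reached after a fixed time with probability bounded away from zero. Stability therefore keeps the probability of being empty bounded away from zero for large $t$, so the cycles have finite mean and the state converges in distribution.

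We treat the legs of different classes as different legs, and write $\lambda_j$ for the rate of the class that owns leg $j$. The *exposure* of a segment $e$ of line $l$ is

$$\rho(e)=\frac1{\mu_lc_l}\sum_{j\ni e}\lambda_j ,$$

and $\rho(l)$ is the largest exposure on line $l$. When all strategies are routes, exposure is the usual load factor. With common lines, it charges a demand in full to every leg that the demand may use.

### 3.2. A sufficient condition for stability

Describe an itinerary by the first segments $e_0,e_1,\dots$ of its successive legs. Given weights $\omega_e>0$ and a segment $e=(l,n)$, let $\Theta_e(\omega)$ be the maximum of

$$\omega_{e_0}+\dots+\omega_{e_{q-1}}$$

over all itineraries and indices $q$ such that $e_q=(l,i)$ with $i\le n$. Empty sums and maxima are zero.

**Theorem 3.1.** *Suppose that all exposures are below one, and that some positive weights satisfy*

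$$\Gamma(\rho(l))\,\Theta_e(\omega)<\omega_e\qquad\text{for every line }l\text{ and segment }e\text{ of }l. \tag{S}$$

*Then the network is stable, for every boarding order.*

For given demands and strategies, (S) is a finite system of linear inequalities in $\omega$.

**Proof.** Let $\bar n$ bound the number of segments of a line, and let $k$ bound the number of transfers. Let $D\ge1$ bound both the running time of a line and the total riding and walking time of an itinerary. Normalize $\max_e\omega_e=1$ and put $R=2\bar n+2k+4$. Fix $\zeta\in(0,1/R]$ and $\varepsilon>0$ such that

$$(1+\zeta R)\,\Gamma(\rho(l))\,\Theta_e(\omega)\le(1-\varepsilon)\,\omega_e\qquad\text{for all }e. \tag{8}$$

For $t\ge0$, let $B_e(t)$ be the time since a bus last entered segment $e$ with a vacant place, capped at $t$. Put $B_e(t)=0$ for $t<0$. This function is right-continuous and has only downward jumps. A passenger waiting at time $t$ who is willing to board on $e$ has waited at most $B_e(t)$.

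*A likely event.* Fix $T\ge0$, $x\ge D$ and a small $\eta>0$. Extend the passenger processes to $\mathbb R$, with their negative points unused. Let $\Omega$ be the event that each of the Poisson processes $\Pi$, of rate $\nu$ say, satisfies

$$\bigl|\Pi(s,T+D]-\nu(T+D-s)\bigr|\le\eta\,(x+T+D-s)\qquad\text{for all }s\le T+D .$$

By the exponential martingale inequality, $\mathbb P(\Omega^c)$ decays exponentially in $x$, uniformly in $T$. Put $h(t)=x+\zeta(T-t)$. We claim that, for small $\eta$ and large $x$,

$$B_e(t)\le\omega_eh(t)\qquad\text{on }\Omega,\text{ for all }e\text{ and all }t\le T. \tag{9}$$

*The first violation.* If (9) fails, there are $t^*\le T$ and $e=(l,n)$ such that (9) holds up to $t^*$ and $B_e(t^*)=\omega_eH$, where $H=h(t^*)\ge x$. On $[t^*-RH,t^*]$ we then have

$$B_{e'}(t)\le(1+\zeta R)\,\omega_{e'}H\le2H\qquad\text{for all }e'. \tag{10}$$

Since $T-t^*\le H/\zeta$, every Poisson count on a subinterval of $[t^*-RH,t^*+D]$ is within $O(\eta H)$ of its mean. Here and below the constants do not depend on $\eta$, $x$ or $T$.

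We apply Theorem 2.1 to the first $n$ segments of line $l$, counting passengers in units of $\mu_lc_l$. Let $d_i$ be the running time from dispatch to stop $i$, and set

$$J_i(u)=B_{(l,i)}(u+d_i),\qquad u^*=t^*-d_n,\qquad\Lambda=2H,\qquad\theta=(1+\zeta R)\,\Theta_e(\omega)H .$$

Let $Z_j(u)$ count the passengers who enter by time $u+D$ and take leg $j$ on a bus dispatched after $u$. The conditions $J_i\le\Lambda$ and $J_i(u-J_i(u))=0$ follow from (10) and the definition of $B$.

To check (3), write $J=J_i(u)$. Between $u-J$ and $u$, the sum $Z(U_i,\cdot)$ gains at most $\rho(l)J+O(\eta H)$ through new entries. Every bus dispatched in $(u-J,u]$ is full on segment $i$, and all its riders entered by time $u+D$. So the sum loses at least $J-O(\eta H)$.

To check (2), let leg $j$ start at stop $i$, and put $s=u+d_i-J_i(u)$. Either $s\le0$, or a bus with a vacant place left that stop at time $s$. Thus a passenger counted in $Z_j(u)$ cannot have begun waiting for leg $j$ before $s$. Trace this passenger's trip backwards from $s$. It contains at most $k$ waits, each bounded by (10) for the segment eventually boarded, and at most $D$ of other time. The choice of $R$ keeps the whole trace inside $[t^*-RH,t^*]$. The waits add up to at most $\theta$, so the passenger entered during $[u-J_i(u)-\theta-D,\ u+D]$. This gives (2).

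Both inequalities hold with $E=O(\eta H+1)$. Theorem 2.1 and (8) now give

$$\omega_eH\le(1-\varepsilon)\,\omega_eH+O(\eta H+1),$$

which is false for small $\eta$ and large $x$. This proves (9).

*Conclusion.* On $\Omega$, the same backward trace from time $T$ shows that every passenger present at $T$ entered after $T-Rx$. Hence $X(T)=O(x)$ outside an event whose probability is exponentially small in $x$. $\square$

### 3.3. Two special cases

Put $\rho_0=1$, and for $k\ge1$ let $\rho_k$ be the solution of $k\Gamma(\rho)=1$. This is the number given in the abstract.

**Corollary 3.1.** *If every itinerary has at most $k$ transfers and all exposures are below $\rho_k$, the network is stable.*

**Proof.** Take $\omega\equiv1$, so that $\Theta_e(\omega)\le k$. $\square$

In the second case there is no feedback between lines. For passengers on routes, the usual capacity constraint is then enough.

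**Corollary 3.2.** *Suppose that the segments can be numbered so that the numbers increase along every line and every itinerary. If all exposures are below one, the network is stable.*

**Proof.** Give the segment numbered $p$ the weight $W^p$, with $W\ge1$. If $k$ bounds the number of transfers, then $\Theta_e(\omega)\le k\omega_e/W$. So (S) holds for large $W$. $\square$

## 4. Unstable networks with spare capacity

**Theorem 4.1.** *Let $k\ge1$ and $\rho>\rho_k$, and fix a frequency $\mu$ and a bus size $c$. There is a finite network whose lines all have these parameters, with demands on routes of at most $k$ transfers, such that:*

(a) *all load factors are at most $\rho$;*

(b) *whatever positive frequencies are assigned to the boarding arcs, each route is the only optimal strategy for its origin and destination;*

(c) *the network is divergent, for every boarding order.*

Take $\rho<1$. By (b), the route flows form a network equilibrium in the sense of Cepeda et al. (2006). With the frequencies (1), that model predicts a wait of at most $1/(\mu(1-\rho^\beta))$ at every stop. By (c), the system it describes has no steady state.

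The mechanism is as follows. While a line runs full, it holds back passengers who are on their way to another line. Their release produces a burst that fills the second line. A passenger can be held $k$ times in succession, and a suitable cascade multiplies the total delay by almost $\Gamma(\rho)$. When $k\Gamma(\rho)>1$, the periods of saturation grow longer and longer.

For an integer $M\ge2$ put $N=k(M-1)$, and define $\sigma$ by

$$\frac{\sigma}{1-\sigma}=\sum_{m=0}^M\frac1{N+m}. \tag{11}$$

As $M\to\infty$ the sum tends to $\ln(1+1/k)$, so $\sigma\to\rho_k$. Fix $M$ with $\sigma<\min\{\rho,\frac12\}$, and set

$$\varepsilon=\min\Bigl\{\rho-\sigma,\frac1{4k}\Bigr\},\qquad\gamma=\frac\sigma{1-\sigma}<1,\qquad\kappa=\frac{N+1}{k(M+1)}<1 .$$

### 4.1. Gates and pulses

Passengers are counted in units of $\mu c$. Each stop will be served by one line, and everyone boarding at a given stop will have the same remaining route. The boarding order is therefore irrelevant.

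We first study the fluid equations, in which travel is instantaneous. For a boarding stop $q$, let $F_q$ be the cumulative boarding, a non-decreasing function with $F_q(0)=0$. The cumulative arrival $A_q(t)$ is $\lambda t$ at an origin of rate $\lambda$. At any other stop it is the sum of the $F_{q'}(t)$ over the stops whose passengers transfer to $q$. Let $U_q$ be the set of stops, including $q$, whose passengers ride the segment leaving $q$. The equations are

$$\text{(F)}\qquad\begin{cases}Q_q(t)=Q_q(0)+A_q(t)-F_q(t)\ge0,\\[2pt] Y_q(t)=t-\sum_{q'\in U_q}F_{q'}(t)\ \text{ is non-decreasing},\\[2pt] Y_q\text{ is constant on every interval where }Q_q>0 .\end{cases}$$

Solutions are uniformly Lipschitz, and uniform limits of solutions are solutions. For each $q$, (F) is a one-dimensional reflection problem. So $F_q$ on $[0,t]$ is determined by $Q_q(0)$ together with $A_q$ and the upstream boardings on $[0,t]$. When these dependencies are acyclic, the solution is unique and causal. Rates are understood almost everywhere.

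Each line will have *main* boarding stops, followed by one or more *gates*, followed by a terminal. A gate is a segment, with two stops of its own, on which one flow of rate at most $\varepsilon$ makes a one-segment leg. The main flows have total rate at most $\sigma$ on every segment, and those that reach the gates ride on to the terminal. Their instantaneous total rate $y(t)$ through the gates is the *occupancy* of the line. A gate is thus a queue with service rate $1-y(t)$, and it does not affect the main stops of its own line. We call $y$ a *pulse on* $[a,b]$ if $y=1$ on $[a,b]$ and $y\le\sigma$ elsewhere.

One line, the *driver*, has a single main stop $q_0$ and as many gates as needed. For now its occupancy $y_0$ is an external input. An input is *admissible* if

$$0\le y_0\le1,\qquad y_0=1\text{ on }[0,1],\qquad\int_1^ty_0\le\sigma(t-1)\text{ for }t\ge1 .$$

The *nominal* input is $1$ on $[0,1]$ and $\sigma$ afterwards. The behaviour it produces is also called nominal.

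*Generators* are defined recursively, and each has an output line. The driver is a generator and is its own output line. A larger generator has a new output line. Each flow feeding a main stop of that line first passes through at most $k$ gates, on the output lines of smaller generators. A fresh copy of the smaller generator is used for every gate, except that all copies share the driver. The queues of a generator are its main stops other than $q_0$, and the gates used to feed them. They start empty, and their dependencies are acyclic.

**Definition 4.1.** An interval $[a,b]$ with $a<b$ is *realizable* if some generator has the following two properties.

(G1) Under the nominal input, the output occupancy is a pulse on $[a,b]$, and all queues of the generator are empty from time $b$ on.

(G2) If an admissible input is nominal on $[0,t_0]$ with $t_0<b$, then the output occupancy is nominal on $[0,t_0+\delta]$ for some $\delta>0$.

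The driver realizes $[0,1]$. Property (G2) will prevent small disturbances from overtaking the pulse once the output is fed back to the driver.

Suppose that $[r-\theta,r]$ is divided into $k'\le k$ equal intervals, all realizable. To *hold* a flow of rate $\lambda$ during $[r-\theta,r]$, split it into at least two equal parts of rate at most $\varepsilon$. Send each part through $k'$ gates whose pulses are these intervals in chronological order, using identical generators for all parts. The parts then merge at a main stop $q$. The *backlog* of the flow is $\lambda t-F_q(t)$.

**Lemma 4.1.**

(i) *Under the nominal input, $F_q$ is the same as if arrivals at $q$ stopped during $[r-\theta,r]$, the amount $\lambda\theta$ arrived at time $r$, and arrivals had rate $\lambda$ at all other times. For $t>r$, $Q_q(t)>0$ whenever the backlog is positive.*

(ii) *Let an admissible input be nominal on $[0,t_0]$. If $t_0<r$, then $A_q$ is nominal slightly beyond $t_0$. If $t_0=r$, then $Q_q>0$ on some interval $(r,r+\delta)$.*

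**Proof.** (i) An open gate serves at rate at least $1-\sigma>\frac12$, so no gate has a queue before $r-\theta$. When gate $g<k'$ reopens, it holds at most $g\varepsilon\theta/k'$. Since $(g+1)\varepsilon\le\frac12$, it empties within time $\theta/k'$, while gate $g+1$ is still closed. Thus nothing reaches $q$ during $[r-\theta,r]$, and at time $r$ the missing amount $\lambda\theta$ sits at the last gates.

These gates then discharge at total rate at least $2(1-\sigma)>1$, until they empty simultaneously. Meanwhile $Q_q>0$, so $q$ uses every place offered to it, as it would after an instantaneous delivery. Once the gates are empty the two systems coincide.

(ii) Let $t_0<r$, and let $g$ be the first gate whose pulse ends after $t_0$. By (G2), gates $g,\dots,k'$ have nominal service rates slightly beyond $t_0$. If $g=1$ this suffices. If $g>1$, gate $g$ is closed just after $t_0$, so the earlier gates have no effect on $A_q$.

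Let $t_0=r$. The generator of each last gate is empty at time $r$, so conservation of passengers gives $\int_r^ty\le\sigma(t-r)$. For the driver this is admissibility. The last gates have positive queues near $r$, so

$$A_q(t)-A_q(r)\ge2(1-\sigma)(t-r)>t-r$$

for $t$ slightly above $r$. Hence $Q_q(t)>0$. $\square$

### 4.2. Relays and amplifiers

**Lemma 4.2 (relay).** *If $[a,b]$ is realizable and $0<\ell\le\gamma(b-a)$, then $[b,b+\ell]$ is realizable.*

**Proof.** Choose $\lambda\le\sigma$ with $\lambda(b-a)=(1-\lambda)\ell$. Take a new line with one main stop, and feed it a flow of rate $\lambda$ held during $[a,b]$, with $k'=1$. By Lemma 4.1(i) the occupancy is successively $\lambda,0,1,\lambda$, and it equals 1 exactly on $[b,b+\ell]$. This is (G1). For $t_0\le b$, (G2) follows from Lemma 4.1(ii). For $b<t_0<b+\ell$, the queue at the main stop is positive at $t_0$ and stays so for a while. $\square$

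The next construction is the one that approaches the bound of Theorem 2.1. Put $n=M^2$ and $L=n+k$.

**Lemma 4.3 (amplifier).** *Let $\ell>0$ and $a\ge L\ell$. If all subintervals of $[a-L\ell,a]$ of length at most $\kappa\ell$ are realizable, then so is $[a,a+\ell]$.*

**Proof.** *The line.* The main stops are grouped into *stations* $h=1-2M,\dots,n$. Station $h$ has one stop for each of the flows $(h,j)$ with $j=h,\dots,\min\{h+M,n\}$, in this order. For $j<n$, flow $(h,j)$ alights at a separate stop between stations $j$ and $j+1$. The flows $(h,n)$ ride to the terminal. Put

$$p_m=\frac{1-\sigma}{N+m},\qquad m=0,\dots,M .$$

Flow $(h,j)$ has rate $\lambda_{hj}=p_{j-h}$ if it is the last flow of its station, and $\lambda_{hj}=p_{j-h}-p_{j-h+1}$ otherwise. Then $\sum_{j'\ge j}\lambda_{hj'}=p_{j-h}$. By (11), the total rate leaving any station $h\ge1-M$ is $\sum_mp_m=\sigma$. On all other segments it is at most $\sigma$.

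*The schedule.* Let $s=\ell/((M+1)n)$. Define times by $r_n=a$, $r_{i+1}-r_i=is$ for $1\le i<n$, and $r_h=r_1$ for $h\le0$. Flows with $j\le0$ originate at their main stops and are never held. For $j\ge1$, flow $(h,j)$ is held during $[r_h-\theta_{hj},r_h]$, where

$$\theta_{hj}=(N+j-h)\,js-(r_j-r_h).$$

Write $m=j-h$. If $h\ge1$, then $mhs\le r_j-r_h\le mjs$. If $h\le0$, then $j\le m$ and $0\le r_j-r_h\le mjs$. In both cases

$$0<\theta_{hj}\le(Nj+M^2)s\le(N+1)ns=k\kappa\ell .$$

Also $r_n-r_1\le n\ell$. So each holding interval splits into $k$ equal intervals that are realizable by hypothesis. The choice of $\theta_{hj}$ ensures that, if flow $(h,j)$ boards nothing between the start of its holding interval and $r_j$, its backlog at $r_j$ is

$$\lambda_{hj}\,(N+j-h)\,js. \tag{12}$$

*The nominal solution.* By Lemma 4.1(i) we may treat each release as instantaneous. Before $r_1$ no main stop has a queue. We show by induction that at time $r_i$:

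- flows with $j<i$ have no backlog;
- flows with $h\le i\le j$ have boarded nothing since their holding began;
- stations $h>i$ have no queue.

Let $i<n$. We claim that during $[r_i,r_{i+1}]$ the flows with $j<i$ board at their own rates, flow $(i-M,i)$ boards at rate $1-\sigma+p_M$, and flow $(i-m,i)$ boards at rate $p_m$ for $0\le m<M$.

To check this, take $i-M\le h\le i$ and put $\pi_h=\sum_{h'=i-M}^hp_{i-h'}$. Just after stop $(h,i)$, the flows with $j<i$ occupy $\sigma-\pi_h$ and the flows with $j=i$ occupy $1-\sigma+\pi_h$. The buses are therefore exactly full from that stop to the end of station $h$, and the flows $(h,j)$ with $j>i$ cannot board. The buses reach station $i+1$ empty. No flow from there on has been released, so no queue forms there and the output occupancy is at most $\sigma$.

For $m<M$ we have $(p_m-p_{m+1})(N+m)=p_{m+1}$. By (12), flow $(i-m,i)$ starts with backlog $p_{m+1}\,is$, which decreases at rate $p_m-\lambda_{i-m,i}=p_{m+1}$. Flow $(i-M,i)$ starts with backlog $(1-\sigma)\,is$, which decreases at rate $1-\sigma$. All these backlogs vanish exactly at $r_{i+1}$. So the claimed rates solve (F), and the induction continues.

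At time $r_n=a$, each of the $M+1$ flows $(h,n)$ is the last of its station, and by (12) it has backlog $(1-\sigma)ns$. The first positive backlog along the line decreases at rate $1-\sigma$, while the later flows board at their own rates. The backlogs thus vanish one after another, each taking time $ns$. The last is that of $(n,n)$, so the occupancy is 1 for a time $(M+1)ns=\ell$. Afterwards all queues are empty and the occupancy is $\sigma$. This proves (G1).

*Property (G2).* Let an admissible input be nominal on $[0,t_0]$. There are three cases.

If $t_0<r_1$, all arrivals at the line stay nominal for a while, by Lemma 4.1(ii).

Suppose that $r_i\le t_0<r_{i+1}$ with $i<n$. The queues $(h,i)$ with $i-M\le h\le i$ are positive just after $t_0$. This follows from Lemma 4.1(i) and continuity if $t_0>r_h$, and from Lemma 4.1(ii) if $t_0=r_h$. Hence no flow with $h\le i<j$ can board, and the buses reach station $i+1$ empty. Arrivals at the stations $h>i$ stay nominal because $t_0<r_h$. So the output stays nominal.

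If $a\le t_0<a+\ell$, the queue $(n,n)$ is positive just after $t_0$ for the same reasons, and the output equals 1. $\square$

**Lemma 4.4.** *There are arbitrarily long realizable intervals with left end greater than 1.*

**Proof.** A relay applied to the driver gives $[1,a]$ for $1<a\le1+\gamma$. Put $a_0=1+\gamma/2$. A second relay gives $[a,a+\ell]$ for $a_0\le a\le1+\gamma$ and $\ell\le\gamma^2/2$.

Let $\ell_0=\min\{\gamma^2/2,\ \gamma/(2L)\}$. Call an interval *short* if its left end is at least $a_0$ and its length is at most $\ell_0$. Short intervals with left end at most $1+\gamma$ have just been realized.

Suppose that all short intervals with right end at most $r$ are realizable, as is the case for $r=1+\gamma$. Take a short interval $[a,a+\ell]$ with $a>1+\gamma$ and $a+\ell\le r+\gamma\ell_0$. If $\ell\ge\gamma\ell_0$, then $a\le r$ and $a-L\ell\ge a_0$, so Lemma 4.3 applies. If $\ell<\gamma\ell_0$, the short interval $[a-\ell_0,a]$ is realizable by the cases already treated, and a relay gives $[a,a+\ell]$. By induction all short intervals are realizable.

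Finally put $a_g=a_{g-1}+L\ell_0\kappa^{-g}$. By Lemma 4.3 and induction on $g$, every interval with left end at least $a_g$ and length at most $\ell_0\kappa^{-g}$ is realizable. $\square$

### 4.3. Closing the loop

Take a long interval $[a',a]$ from Lemma 4.4 and apply a relay with flow rate $\sigma$. We obtain a generator for an interval $[a,b]$ with $a>1$ and

$$\sigma(b-a)\ge4(1-\sigma).$$

Its output line has a single main stop $q_1$. Give this line $P\ge3$ *feedback gates*, where $\sigma/P\le\varepsilon$. At each of them a flow of rate $\sigma/P$ originates, transfers to $q_0$, and rides the driver to its terminal. This completes the network.

Write $|z|$ for the $\ell^1$ norm of a queue vector. Let $\mathcal C$ be the cone of nonzero queue vectors that are supported on the feedback gates and have no entry above $|z|/2$. Let $\mathcal C_1=\{z\in\mathcal C:|z|=1-\sigma\}$.

**Proposition 4.1.** *There is $\delta>0$ with the following property. Every solution of (F) on $[0,b+1]$ with $\operatorname{dist}(Q(0),\mathcal C_1)\le\delta$ has a time $t\in[1,b+1]$ at which*

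$$Q(t)\in\mathcal C,\qquad|Q(t)|\ge3(1-\sigma),\qquad\min_{[0,t]}|Q|\ge\delta .$$

The solution returns to the cone exactly, so errors do not accumulate from one round to the next.

**Proof.** *Step 1: draining.* Call a queue *inner* if it is neither $q_1$ nor a feedback gate. While $Q_{q_1}>0$ the feedback gates discharge nothing, so the dependencies among the inner queues are acyclic. Once all direct and indirect predecessors of an inner queue stay empty, their flows run at no more than their demand rates. That queue then decreases at rate at least $1-\sigma-\varepsilon>0$, and stays empty after reaching zero. By induction along the dependencies, an inner content of at most $\eta$ disappears within time $O(\eta)$, provided $Q_{q_1}$ remains positive.

*Step 2: solutions starting at $z\in\mathcal C_1$, up to time $a$.* Index the feedback gates by $g$, and let

$$\psi(t)=\sum_{g=1}^P\min\{(1-\sigma)t,\ z_g+\sigma t/P\}.$$

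As long as the output occupancy has been at most $\sigma$, we have $A_{q_0}(t)\ge\psi(t)$. The function $\psi$ is concave with $\psi(0)=0$. At least two $z_g$ are positive, so $\psi'(0+)>1$. Also $z_g+\sigma/P\le\frac12<1-\sigma$, so $\psi(1)=1$. Hence $\psi(t)>t$ on $(0,1)$.

Let $t_0\le a$ be the largest time up to which the driver occupancy is nominal. By causality the generator is nominal on $[0,t_0]$. We rule out $t_0<a$.

- Suppose $t_0=0$. The generator starts empty, so its cumulative output is at most $\sigma t$. Two feedback gates then discharge at least $(1-\sigma)t$ each for small $t$. So $Q_{q_0}>0$ and $y_0=1$ just after 0.
- Suppose $0<t_0<1$. Then $Q_{q_0}(t_0)\ge\psi(t_0)-t_0>0$, so $y_0=1$ beyond $t_0$.
- Suppose $1\le t_0<a$. By time 1 the driver has boarded the whole available amount $|z|+\sigma=1$. So $q_0$ and the feedback gates are empty at time 1, and the input is admissible by conservation. By (G2) the output is at most $\sigma$ until slightly beyond $t_0$. These queues therefore stay empty, and $y_0=\sigma$ beyond $t_0$.

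Each case contradicts the choice of $t_0$. Thus $t_0=a$.

*Step 3: from $a$ to $b$.* At time $a$ the only nonempty queues are the gates feeding $q_1$. By Lemma 4.1(ii), $Q_{q_1}>0$ just after $a$. While it is positive, the other inner queues stay empty by Step 1, since none of them depends on these gates. The gates feeding $q_1$ therefore discharge at total rate at least $2(1-\sigma)>1$ until they are empty. The backlog of their flow starts at $\sigma(a-a')$ and decreases at rate $1-\sigma$, so $Q_{q_1}>0$ on $(a,b)$ and $Q_{q_1}(b)=0$.

It follows that at some time $b'<b$ all inner queues are empty and $Q_{q_1}(b')>0$. The vector $Q(b)$ equals $\sigma(b-a)/P$ at each feedback gate and zero elsewhere. Moreover $Q$ does not vanish on $[0,b]$. If it did, we could continue it by zero and obtain a solution from $z$ with $Q(b)=0$.

*Step 4: perturbation.* If the proposition were false, there would be solutions $Q^\nu$ violating it with $\delta=1/\nu$. A subsequence converges uniformly to a solution $Q$ starting in $\mathcal C_1$. At time $b'$ the inner content of $Q^\nu$ tends to zero, while $Q^\nu_{q_1}$ stays bounded away from zero. By Step 1 the inner queues are empty from time $b'+o(1)$ until $q_1$ empties, which happens at a time $b_\nu\to b$.

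Thus $Q^\nu(b_\nu)$ is supported on the feedback gates and tends to $Q(b)$. Since $P\ge3$, for large $\nu$ it lies in $\mathcal C$, and its norm is at least $3(1-\sigma)$. Also $\min_{[0,b_\nu]}|Q^\nu|$ is bounded away from zero. This is a contradiction. $\square$

**Proof of Theorem 4.1.** A route consists of at most $k$ gate legs and one main leg. Every segment has load factor at most $\sigma+\varepsilon\le\rho$, which is (a).

For (b), let the only walks lead from the exit of each gate to the next boarding stop of its flow. Give all segments and walks unit duration. Each stop has one line, so optimal strategies are shortest paths in which a boarding arc costs the inverse of its frequency.

Consider a prescribed transfer from a line $l$ to a stop $q$ of a line $l'$. If $l$ has one gate, the walk to $q$ is the only way out of $l$. Otherwise $l$ is the driver or the last relay, and $l'$ is a relay fed from the driver or is the driver itself. In the construction, the gates of these lines $l'$ are all origins, with no incoming walk. So $q$ is the only way into $l'$, and $l'$ carries the destination.

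In both cases the passenger must board at $q$. The prescribed segment and walk are the strictly fastest way to get there. On the last leg nothing is gained by alighting early, because no walk enters a line downstream of one of its exits. This proves (b).

Part (c) is deduced from Proposition 4.1 in the appendix. $\square$

**Corollary 4.1.** *For every $\rho>\rho_1$ there is a network with two demand patterns that have the same total flow on every arc, load factors at most $\rho$ and at most one transfer per trip, such that one is stable and the other is divergent.*

**Proof.** Apply Theorem 4.1 with $k=1$, assuming $\rho<1$. For the second pattern, turn each leg, with the walk that follows it, into a separate trip with its own Poisson demand of the same rate. This pattern has no transfers and is stable by Corollary 3.1. $\square$

So an effective frequency that depends only on total arc flows cannot always reproduce the true waiting times, even if it uses the flows of the whole network. The corollary says nothing about functions of destination-specific flows.

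### 4.4. An example with common lines

One might hope to replace exposure in Corollary 3.1 by the load factor that the equilibrium model predicts. This fails already for two lines without transfers. The mechanism resembles the bistability of alternative routing in telephone networks (Gibbens et al., 1990).

**Theorem 4.2.** *Let $m\ge2$, $\rho>1/m$ and $\beta>0$. There is a network of $m$ identical lines with an equilibrium for the frequencies (1) that has no transfers and load factors at most $\rho$, and whose strategies make the network divergent.*

The bound $1/m$ is natural. If there are no transfers and each demand is divided evenly among at most $m$ lines, then load factors below $1/m$ give exposures below one, and hence stability.

**Proof.** Assume $\rho<1$. There are $m$ groups of $n$ origin–destination pairs $(o_{ip},d_{ip})$, each pair with demand $\lambda/n$. Line $i$ first visits the origins of group $i$. It then serves each pair of the other groups by a single segment, and ends with the destinations of group $i$. The running time of each line is below $1/(m\mu)$, while any expected wait in the equilibrium model is at least $1/(m\mu)$. So the optimal strategy is to accept all $m$ lines and ride straight to the destination.

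Choose $\lambda>\mu c$ and $\eta>0$ with $(1+\eta)\lambda/(m\mu c)<\rho$. Consider the divisions of the demands in which each line takes a share of at most $(1+\eta)/m$ of each pair. A segment serves at most $n+1$ pairs, so for large $n$ all load factors are at most $\rho$. Each boarding flow is at most $\lambda/n$, so for large $n$ the frequencies (1) lie in $[\mu/(1+\eta),\mu]$. Dividing the demands in proportion to these frequencies again gives shares of at most $(1+\eta)/m$. Brouwer's theorem provides a fixed point, which is the required equilibrium.

For the queueing process, start the clock at a moment when no bus is running. Consider the event that, for all $i$ and $\nu\ge1$, more than $c\nu$ passengers of group $i$ have entered by the $\nu$th dispatch of line $i$. It requires $m$ independent random walks with drift $\lambda/\mu-c>0$ to stay positive, so it has positive probability.

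On this event, suppose that some bus leaves the last origin of its own group with a vacant place, and take the first such departure. Say it is the $\nu$th bus of line $i$. Until then no passenger has boarded the line of another group. This bus left nobody behind at the origins of group $i$. So all passengers of that group who entered before its dispatch fit into $\nu$ buses, a contradiction.

Hence every bus passes the other groups full, and each group is served only by its own line. This gives $\liminf X(t)/t\ge m(\lambda-\mu c)>0$. From any state, a moment with no bus running is reached with probability bounded away from zero. Lemma A.1 completes the proof. $\square$

## 5. Conclusion

For the Poisson model with fixed routes, the usual capacity constraints guarantee stability when there are no transfers or no feedback between lines. With $k$ transfers on an arbitrary network, the guarantee holds below $\rho_k$ and at no higher load. For a particular assignment, (S) is a linear sufficient condition that may certify stability at higher loads.

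The threshold is a worst case. The networks of Theorem 4.1 are very large, and we do not claim that actual city networks become unstable near $\rho_k$. We have also not treated the boundary case $\rho=\rho_k$. It remains open how the safe load depends on the number of lines, and whether some tractable static model can detect the instability for a given network.

## Appendix. From the fluid equations to divergence

Let $\mathcal E$ be the event $\liminf_{t\to\infty}X(t)/t>0$, and let $\mathcal F_t$ be the history up to time $t$.

**Lemma A.1.** *Suppose that for each $x$ there is $p(x)>0$ such that, for every stopping time $\tau$, $\mathbb P(\mathcal E\mid\mathcal F_\tau)\ge p(x)$ on $\{\tau<\infty,\ X(\tau)\le x\}$. Then the network is divergent.*

**Proof.** Taking $\tau=0$ gives $\mathbb P(\mathcal E)>0$. Let $\tau_\nu=\inf\{t\ge\nu:X(t)\le x\}$. By Lévy's zero–one law, $\mathbb P(\mathcal E\mid\mathcal F_{\tau_\nu})\to\mathbf 1_{\mathcal E}$. So $\mathcal E$ holds almost surely on the event that all $\tau_\nu$ are finite. These two events are disjoint, so the second has probability zero. As $x$ is arbitrary, $X(t)\to\infty$ almost surely. $\square$

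**Proof of Theorem 4.1(c).** Let $\hat Q(t)$ be the vector of waiting passengers, in units of $\mu c$. Let $D$ exceed the running time of any line plus one walk, and let $V(t)$ be the number of buses dispatched during $(t-D,t]$. At most $cV(t)$ passengers are riding or walking at time $t$. For an integer $S$, say that the state at time $\tau$ is *$S$-good* if

$$\operatorname{dist}(\hat Q(\tau)/S,\ \mathcal C_1)\le\delta\qquad\text{and}\qquad V(\tau)\le S^{2/3}.$$

Put $T_0=b+2$. Let $\Omega(\tau,S)$ be the event that, for all $t\le T_0S$, every Poisson count on $(\tau,\tau+t]$ is within $S^{3/5}$ of its mean. For a stopping time $\tau$, Kolmogorov's inequality gives

$$\mathbb P\bigl(\Omega(\tau,S)^c\mid\mathcal F_\tau\bigr)=O(S^{-1/5}). \tag{13}$$

*Claim.* Let $S$ be large. If the state at $\tau$ is $S$-good and $\Omega(\tau,S)$ holds, there are integers $t'\in[S,T_0S]$ and $S'\ge2S$ such that the state at $\tau+t'$ is $S'$-good and $|\hat Q|\ge\delta S/2$ on $[\tau,\tau+t']$.

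Suppose not, and take violating sample paths with $S\to\infty$. Count boardings from time $\tau$, and divide both time and passenger numbers by $S$. The scaled boarding counts are non-decreasing, and their increments are at most the elapsed time plus $o(1)$. Along a subsequence they converge uniformly on $[0,T_0]$, and the scaled initial queues converge too.

Throughout this period $V=o(S)$. So the arrivals at a transfer stop differ by $o(S)$ from the boardings that feed it. Likewise, the number carried on the segment leaving $q$ differs by $o(S)$ from the boardings at the stops of $U_q$. The scaled queues and the scaled cumulative vacant places therefore converge to the functions $Q_q$ and $Y_q$ of (F). On a compact interval where $Q_q>0$, every bus leaves $q$ full once $S$ is large, so $Y_q$ is constant there. The limit thus solves (F), and it starts within $\delta$ of $\mathcal C_1$.

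Take the time $t$ given by Proposition 4.1, and put

$$t'=\lceil St\rceil,\qquad S'=\bigl\lceil S\,|Q(t)|/(1-\sigma)\bigr\rceil\ge3S .$$

Then $\hat Q(\tau+t')/S'$ converges to a point of $\mathcal C_1$, and $V(\tau+t')=O(S^{3/5})$. The lower bound on $|\hat Q|$ follows from uniform convergence. This contradicts the choice of the paths and proves the claim.

Start from an $S_0$-good state at a stopping time $\tau_0$ and apply the claim repeatedly. Each time take the smallest possible $t'$ and then the smallest $S'$. This gives stopping times $\tau_\nu$ and scales $S_\nu\ge2^\nu S_0$. By (13), if $S_0$ is large, all the events $\Omega(\tau_\nu,S_\nu)$ occur with conditional probability at least $\frac12$. In that case

$$\tau_{\nu+1}-\tau_0\le2T_0S_\nu\qquad\text{and}\qquad|\hat Q|\ge\delta S_\nu/2\ \text{ on }[\tau_\nu,\tau_{\nu+1}],$$

so $\mathcal E$ occurs.

It remains to reach a good state. Suppose that $X(\tau)\le x$. Consider the event that during the next $D+1$ time units no bus is dispatched and no passenger enters, except that exactly $w$ passengers enter at each feedback gate during the last unit. For $w$ large in terms of $x$, the resulting state is $S_0$-good with $S_0$ as large as required. The event has a positive probability that depends only on $w$. Lemma A.1 now gives divergence. $\square$
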